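\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remarks}{Remarks}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\id{\mathrm{id}}
\def\EC{\mathcal{E}_{\mathrm{C}}}
\def\EP{\mathcal{E}_{\mathrm{P}}}
\def\cT{\mathcal{T}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\dv}{div}

\title{The minimax value of time-series privileged information\\ when the representation is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurements taken between a baseline and an outcome are often available for training but not for prediction. In latent linear-Gaussian systems, such privileged time series are known to improve on least squares if the map from observations to latent states is given up to a linear transform. We determine what they are worth when this map is unknown. Consider $m$ series with $T$ time points over a fixed follow-up period, latent dimension $d\ge2$, and an observation map of H\"older smoothness $s>2$. Up to constants, the minimax excess risk is
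\[
m^{-1}+(mT^2)^{-\frac{2s}{2s+d}}+(mT)^{-\frac{2s}{2s+d-2}}+m^{-\frac{2s}{d-2}},
\]
where the last term is absent for $d=2$. Without privileged information it is $m^{-2s/(2s+d)}$. Thus $T$ time points initially act like $T^2$ times as many samples, and enough of them give the rate of a known representation exactly when $2s\ge d-2$. For $d=1$, two privileged time points already give this rate. The gains are attained by recovering the latent state without labels, from the conditional means and covariances of the observed increments.
\end{abstract}

\section{Introduction}

A model that predicts the outcome of a disease from a first examination can be trained on records that also contain later examinations. These later measurements are \emph{privileged} \citep{vapnik}: the learner sees them, but the predictor it returns will not. Anyone planning such a study must decide how many subjects to enrol and how often to measure them. This requires knowing how much an intermediate measurement is worth.

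\citet{karlsson} proved that in an observed linear-Gaussian system, composing one-step regressions is at least as good as regressing the outcome on the baseline. \citet{jung} moved this result to systems whose linear dynamics are hidden behind a nonlinear observation map. Their risk comparison requires the inverse of that map, the \emph{representation}, to be known up to a linear transform. For an unknown representation they prove consistency in noiseless systems. Their experiments suggest more: the advantage persists when the representation is learned, it grows with the length of the series, and privileged data help to recover the latent state. They leave risk guarantees for this case open. They also note the lack of a generalization theory that places a lower bound for classical learners above an upper bound for a privileged one.

With a known representation, both kinds of learner have excess risk of order $1/m$, and only the constant is at stake. With an unknown one, classical learning suffers from the curse of dimensionality. We ask how much of this cost privileged information removes.

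\paragraph{Contributions.}
We study the latent system of \citet{jung} with an unknown smooth observation map, unknown time-varying dynamics and an arbitrary bounded initial state (Section~\ref{sec:setting}). We find the minimax risk of privileged learning as a function of both the sample size and the number of time points, with no logarithmic gap (Section~\ref{sec:rate}). The rate has up to three phases in $T$. It separates privileged learners from all classical ones, and shows exactly when an unknown representation is no harder than a known one. The upper bound comes from a label-free procedure that recovers the latent state (Section~\ref{sec:alg}). The nonparametric lower bounds come from one family of volume-preserving perturbations.

\section{Prediction and privileged information with an unknown observation map}
\label{sec:setting}

The training data are $m$ independent copies of $(X_1,\dots,X_T,Y)$, with $X_t\in\R^k$ and $Y\in\R$. The target is $h(x)=\E[Y\mid X_1=x]$. A \emph{classical} learner sees only the pairs $(X_1,Y)$. A \emph{privileged} learner sees everything. Both return a function $\hat h$ of $X_1$ alone.

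Fix integers $1\le d\le k$ and real numbers $s>2$, $L\ge2$. Put $s_0=\lceil s\rceil-1$. For a map $f$ between Euclidean spaces, let $[f]_s$ be the largest of $|f(0)|$, the suprema of the operator norms of $Df,\dots,D^{s_0}f$, and the $(s-s_0)$-H\"older constant of $D^{s_0}f$.

\begin{assumption}[Smooth latent linear-Gaussian system]\label{as}
There are latent states $Z_t\in\R^d$ with
\[
Z_{t+1}=A_tZ_t+\epsilon_t,\qquad X_t=\Psi(Z_t),\qquad Y=\beta^\top Z_T+\epsilon_Y,
\]
where $Z_1$, the $\epsilon_t\sim\mathcal N(0,\Sigma_t)$ and $\epsilon_Y\sim\mathcal N(0,\sigma_Y^2)$ are independent. Moreover:
\begin{enumerate}
\item[(i)] $|Z_1|\le1$, $|\beta|\le L$ and $\sigma_Y\le L$;
\item[(ii)] $\|A_t-I\|\le L/T$, $\|A_t^{-1}\|\le L$ and $(LT)^{-1}I\preceq\Sigma_t\preceq (L/T)I$;
\item[(iii)] $\Psi:\R^d\to\R^k$ has a left inverse $\Phi:\R^k\to\R^d$, and $[\Psi]_s,[\Phi]_s\le L$.
\end{enumerate}
\end{assumption}

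For a fixed $T$, condition (ii) only asks that the dynamics be bounded and nondegenerate. Its scaling expresses that the follow-up period is fixed and $T$ counts the measurements within it. It holds, for example, for equally spaced samples of a linear stochastic differential equation with bounded, uniformly elliptic coefficients. We need no regularity in $t$ and no density for $Z_1$.

The learner knows $d,s,L$. It does not know $\Psi$, $\Phi$, the dynamics, $\beta$ or the law of $Z_1$. The excess squared-error risk of $\hat h$ is $\E(\hat h(X_1)-h(X_1))^2$, averaged over the training data and a new $X_1$. Let $\EP(m,T)$ be the infimum over privileged learners of its supremum over systems satisfying Assumption~\ref{as}. Define $\EC(m,T)$ likewise for classical learners. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,k,s,L$.

\section{Optimal learning with time-series privileged information}

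\subsection{The minimax rate}
\label{sec:rate}

Set $\rho(m,T)=m^{-1}$ for $d=1$. For $d\ge2$, set
\begin{equation}\label{eq:rate}
\rho(m,T)=m^{-1}+(mT^2)^{-\frac{2s}{2s+d}}+(mT)^{-\frac{2s}{2s+d-2}}+m^{-\frac{2s}{d-2}},
\end{equation}
omitting the last term when $d=2$.

\begin{theorem}\label{thm}
For all $m\ge1$ and $T\ge2$, with $T\ge3$ if $d=1$,
\[
\EC(m,T)\asymp m^{-\frac{2s}{2s+d}}\qquad\text{and}\qquad \EP(m,T)\asymp\rho(m,T).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Take $d\ge2$, $A_t=I$ and $\Sigma_t=I/T$. Suppose that an approximate representation gives $U_t=Z_t+v(Z_t)$ with $v$ small, and let $w(z)=\E\,v(z+\epsilon_t)$. Then
\begin{align*}
\E[U_{t+1}-U_t\mid Z_t=z]&=w(z)-v(z),\\
T\operatorname{Cov}(U_{t+1}\mid Z_t=z)&=I+Dw(z)+Dw(z)^\top+O(\|Dv\|_\infty^2).
\end{align*}
The symmetric gradient of $w$ determines $w$ up to an affine map, and the first equation then gives $v$. Pool the $mT$ transitions and work at resolution $b$. Increments have variance $1/T$, so the first equation costs variance $b^{-d}/(mT^2)$. Solving the second integrates once and, for $d\ge3$, costs $b^{2-d}/(mT)$. The $m$ paths visit a given ball of radius $b$ with constant probability only if $mb^{d-2}\gtrsim1$. Comparing with the squared bias $b^{2s}$ gives the last three terms of \eqref{eq:rate}. A linear regression of $Y$ on the representation adds the first.

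For the lower bounds, we rotate the spheres inside small balls by radius-dependent angles. This preserves volume, so the likelihood has no Jacobian term that could reveal the change. Full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

Comparing the terms of \eqref{eq:rate} gives Table~\ref{tab} and the following corollary.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Latent dimension & Number of time points & Order of $\EP(m,T)$\\
\midrule
$d=1$ & $T\ge3$ & $m^{-1}$\\
\midrule
$2\le d\le4$ & $T\le m^{d/(4s)}$ & $(mT^2)^{-2s/(2s+d)}$\\
 & $T\ge m^{d/(4s)}$ & $m^{-1}$\\
\midrule
$d\ge5$ & $T\le m^{2/(2s+d-4)}$ & $(mT^2)^{-2s/(2s+d)}$\\
 & $m^{2/(2s+d-4)}\le T\le m^{\kappa}$ & $(mT)^{-2s/(2s+d-2)}$\\
 & $T\ge m^{\kappa}$ & $m^{-\min\{1,\,2s/(d-2)\}}$\\
\bottomrule
\end{tabular}
\caption{The phases of privileged learning. Here $\kappa=\min\{(d-2)/(2s),\,2s/(d-2)\}$.}
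\label{tab}
\end{table}

\begin{corollary}
Let $d\ge2$ and $T=T(m)$. Privileged learning attains the rate $1/m$ of a known representation if and only if
\[
2s\ge d-2\qquad\text{and}\qquad T\gtrsim m^{\max\{d/(4s),\,(d-2)/(2s)\}}.
\]
\end{corollary}

\begin{remarks}
In the first phase, every classical learner needs order $mT^2$ samples to match the worst-case risk of a privileged learner with $m$ samples. This exceeds the total number $mT$ of measurements. For $d=2$ and $s=3$, about $m^{1/6}$ time points improve the rate from $m^{-3/4}$ to $m^{-1}$. There are also two limits. A bounded number of time points improves the exponent only for $d=1$. And if $2s<d-2$, no measurement frequency makes up for an unknown representation.
\end{remarks}

\subsection{Learning the representation without labels}
\label{sec:alg}

\paragraph{Algorithm 1.}
Each step uses fresh trajectories.
\begin{enumerate}
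\item Fit a system satisfying Assumption~\ref{as} to the empirical law of $(X_{\lceil T/2\rceil},X_T)$ by minimum distance. Let $F$ be its representation.
\item Repeat a constant number of times. Compute $U_t=F(X_t)$ and fit affine dynamics. Estimate the distortion of $F$ from the first two moments of the residuals, as in \eqref{eq:est}, and subtract it from $F$. Call the final result $\hat\Phi$.
\item Regress $Y$ on $(1,\hat\Phi(X_1))$ by truncated least squares.
\end{enumerate}
For $d=1$, step 2 uses only the pair from step 1. When the paths barely cover the space at the target resolution, its last round needs a variance reduction (Appendix~\ref{app:cover}).

\begin{proposition}[Latent recovery]\label{prop}
There is a constant $T_0$, equal to $3$ for $d=1$, such that the following holds for $T\ge T_0$. On an event $\Omega$ of probability $1-O(1/m)$ there is an invertible affine map $G$, depending on the data, such that $G$ and $G^{-1}$ have bounded coefficients and
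\[
\E\big[\mathbf 1_\Omega\,|\hat\Phi(X_1)-G(Z_1)|^2\big]\lesssim\rho(m,T).
\]
\end{proposition}

Labels enter only in step 3. If $T\ge T_0$ and only $m_Y$ of the series have an outcome, the same proof gives risk $O(\rho(m,T)+1/m_Y)$. A classical learner remains at $m_Y^{-2s/(2s+d)}$ even if it knows the law of $X_1$, because that law is fixed in our lower bound.

\section{Related work}

The closest results are those of \citet{karlsson} and \citet{jung}, from whom we take the model and the question. \citet{pechyony} obtain faster rates for privileged empirical risk minimization in a special construction. \citet{bokov} compare Gibbs posteriors with and without privileged information through PAC-Bayes certificates. \citet{cheikhi} quantify the gain of temporal-difference learning over direct averaging in finite chains, and \citet{mou} studies policy evaluation for elliptic diffusions. These works do not give minimax rates over an unknown observation map.

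Identifiability of latent variables from temporal structure is well studied \citep{tcl,pcl,klindt,wang}, and \citet{jiang} gives finite-sample bounds for nonlinear ICA with auxiliary variables. Our first step is a quantitative form of the log-density argument of \citet{tcl,pcl}. That local covariances reveal the latent metric is due to \citet{singer}, and \citet{loca} train encoders on this principle. \citet{buchholz} use the rigidity of near-isometries to prove approximate identifiability. Our inversion formula rests on the classical identity behind Korn's inequality. To reach the optimal rate we add the mean equation, which resolves scales below the length of one step.

Radius-dependent rotations were used by \citet{pajunen} to show non-identifiability. Our updates follow the ideas of one-step estimation \citep{bickel} and augmented inverse weighting \citep{robins}. The classical rate is that of \citet{stone}. The case $d=1$ is an instance of the root-$m$ estimability of scalar transformations \citep{horowitz,chiappori}; our main contribution is the case $d\ge2$.

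\section{Discussion}

In a latent linear-Gaussian system, the order of the gain from privileged time series is set by what they reveal about the representation. Theorem~\ref{thm} gives this gain for every sample size and measurement frequency.

The result is statistical. We do not claim that the minimum-distance step is computationally efficient, and the constants, including $T_0$, may be large. The proof uses known $d,s,L$, Gaussian innovations and noise-free observations. It needs $s>2$ so that the quadratic remainder shrinks under iteration. Rougher maps, observation noise and the case $d=1$, $T=2$ are not covered.

\appendix

\section{Proof of the upper bounds in Theorem~\ref{thm} and of Proposition~\ref{prop}}
\label{app:upper}

Write $\Delta=1/T$, $B_R$ for the centred ball of radius $R$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants may depend on $p$. Since $\|A_t\|\le1+L\Delta$ and $\|A_t^{-1}\|\le1+L^2\Delta$, products of consecutive transition matrices and their inverses are bounded. In particular $h(X_1)$ and $\E[Y^2\mid X_1]$ are bounded. All claimed rates are at least $1/m$, so we may assume that $m$ exceeds any given constant. A \emph{batch} is a set of $N\asymp m$ unused trajectories. Minimizers are taken up to an error $1/m$.

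\subsection{Reduction to latent recovery}

\begin{lemma}[\citealp{mvz}, Theorem 1]\label{lem:mvz}
Consider regression on $D$ features with any distribution, and suppose that the conditional second moment of $Y$ is at most $M^2$. Minimum-norm least squares on $N$ samples, truncated to $[-M,M]$, has expected risk at most $8M^2D/(N+1)$ above that of the best linear predictor.
\end{lemma}

For the classical bound, use piecewise polynomials of degree $s_0$ on cubes of side $r$ covering $\{|x|\le2L\}$. They approximate $h$, a bounded linear function of $\Phi$, within $O(r^s)$. Only $O(r^{-d})$ cubes meet $\Psi(B_1)$, and the features of the other cubes vanish almost surely. Lemma~\ref{lem:mvz} gives excess risk $O(r^{2s}+r^{-d}/m)$. Take $r=m^{-1/(2s+d)}$.

This also proves the privileged bound for $d\ge2$ and $T<T_0$. For $T\ge T_0$ it follows from Proposition~\ref{prop}. Indeed, $h(X_1)$ is an affine function of $G(Z_1)$ with bounded coefficients, so on $\Omega$ the features $(1,\hat\Phi(X_1))$ have expected squared approximation error $O(\rho)$. Apply Lemma~\ref{lem:mvz} on a fresh batch. The complement of $\Omega$ contributes $O(1/m)$, by truncation.

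It remains to prove Proposition~\ref{prop}.

\subsection{The initial representation}

A \emph{chart} consists of a known map $F:\R^k\to\R^d$ and an unknown invertible affine map $G$, with $[F]_s,[G]_s,[G^{-1}]_s\lesssim1$. It is \emph{$(\alpha,R)$-accurate} if $|F(\Psi(G^{-1}z))-z|\le\alpha$ on $B_R$.

Given a chart, we rename $G(Z_t)$ as $Z_t$ and $\Psi\circ G^{-1}$ as $\Psi$. Then $|Z_1|\lesssim1$ and
\[
Z_{t+1}=\lambda_t(Z_t+\zeta_t),\qquad \zeta_t\sim\mathcal N(0,\Delta\Gamma_t),\qquad \Gamma_t\asymp I,
\]
where $\lambda_t$ is affine and $\|D\lambda_t-I\|+|\lambda_t(0)|\lesssim\Delta$. For $t<t'$, the law of $Z_{t'}$ given $Z_t$ is Gaussian with covariance $\asymp(t'-t)\Delta I$. Hence, for $T\ge3$ and $t\ge T/2$, the density $p_t$ of $Z_t$ has bounded derivatives of every order, and $p_t(z)\gtrsim\exp(-C|z|^2)$.

All radii satisfy $1\le R\le\sqrt{\gamma\log m}$. The symbols $\lesssim_R$ and $O_R$ hide a factor $C\exp(CR^2)$. We choose the constant $\gamma>0$ after these finitely many constants $C$, so that such factors are smaller than any fixed positive power of $m$ that we need. We choose $T_0$ after $\gamma$.

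\begin{lemma}\label{lem:pilot}
Let $T\ge3$. With probability $1-O(1/m)$, one batch yields an $(m^{-1/(10d)},\sqrt{\gamma\log m})$-accurate chart.
\end{lemma}

\begin{proof}
Let $t_0=\lceil T/2\rceil$. Among systems satisfying Assumption~\ref{as}, choose one whose law of $(X_{t_0},X_T)$ is closest to the empirical law, uniformly over products of two balls in $\R^k$. Mark its components by bars. These sets form a VC class. So with probability $1-O(1/m)$, the true and fitted probabilities of all of them differ by at most $m^{-1/3}$. Put $F=\bar\Phi$, $f=F\circ\Psi$ and $r=m^{-1/(9d)}$.

For $z,z'\in B_R$, let $\pi(z,z')$ be the probability that $|X_{t_0}-\Psi(z)|\le r$ and $|X_T-\Psi(z')|\le r$. The density of $(Z_{t_0},Z_T)$ at $(y,y')$ is a function of $y$, times a function of $y'$, times $\exp(y'^\top Hy)$, where $\|H\|,\|H^{-1}\|\lesssim1$. The set $\{y:|\Psi(y)-\Psi(z)|\le r\}$ lies between the balls of radii $r/L$ and $Lr$ about $z$. Therefore $\pi\gtrsim_R r^{2d}$ and
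\[
\pi(z,z')=\mu_1(z)\mu_2(z')\exp\big(z'^\top Hz+O_R(r)\big)
\]
for some positive functions $\mu_1,\mu_2$.

In the fitted system, $|\bar\Psi(y)-\Psi(z)|\le r$ implies $|y-f(z)|\le Lr$. So the fitted probability $\bar\pi$ of the same event factorizes in the same way, with exponent $f(z')^\top\bar Hf(z)+O_R(r)$. Also $|\bar\pi/\pi-1|\lesssim_R m^{-1/9}\le r$. Compare the logarithms of $\pi(z,z')\pi(0,0)/(\pi(z,0)\pi(0,z'))$ in the two systems. This gives
\[
z'^\top Hz=(f(z')-f(0))^\top\bar H(f(z)-f(0))+O_R(r).
\]
Let $M$ be the bounded matrix with columns $f(e_j)-f(0)$. Taking basis vectors for $z,z'$ gives $H=M^\top\bar HM+O(r)$, so $M^{-1}$ is bounded. Taking basis vectors for $z$ alone gives
\[
f(z')=f(0)+(\bar HM)^{-\top}H^\top z'+O_R(r).
\]
Let $G$ be the affine map on the right. Passing to the coordinates $G(z')$ changes radii by a bounded factor, and $O_R(r)\le m^{-1/(10d)}$ for small $\gamma$.
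\end{proof}

\subsection{Two tools for $d\ge2$}

Fix a smooth radial function $\varphi$ supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $\varphi_r=r^{-d}\varphi(\cdot/r)$. A kernel has \emph{scale $r$} if it has integral zero, is supported in a ball of radius $r$, and is $O_R(r^{-d})$.

\begin{lemma}\label{lem:korn}
Let $\Gamma\asymp I$ be symmetric and put $\cS(M)=M\Gamma+\Gamma M^\top$. There are kernels $K^0_{u,\tau}$ and $K^1_{u,r}$, determined by $\Gamma$ and acting linearly on matrices, such that for every $C^2$ vector field $W$ on $B_{R+1}$, all $u\in B_R$ and $0<r_1<r_2\le1$,
\begin{align}
\varphi_1*W(u)&=\ell_W(u)+\int_0^1\!\!\int K^0_{u,\tau}(y)\,\cS(DW(y))\,dy\,d\tau,\label{eq:k0}\\
(\varphi_{r_1}-\varphi_{r_2})*W(u)&=\int_{r_1}^{r_2}\!\!\int K^1_{u,r}(y)\,\cS(DW(y))\,dy\,dr.\label{eq:k1}
\end{align}
Here $\ell_W$ is affine with coefficients $O(\sup_{B_1}|W|)$. The kernel $K^0_{u,\tau}$ has scale $1$ and centre $\tau u$. The kernels $K^1_{u,r}$ and $rD_uK^1_{u,r}$ have scale $r$ and centre $u$.
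\end{lemma}

\begin{proof}
Put $S=\cS(DW)$ and $\tilde\partial_j=\sum_l\Gamma_{jl}\partial_l$. Then $S_{ij}=\tilde\partial_jW_i+\tilde\partial_iW_j$, so
\[
2\tilde\partial_j\tilde\partial_lW_i=\tilde\partial_jS_{il}+\tilde\partial_lS_{ij}-\tilde\partial_iS_{jl}.
\]
Thus each second derivative of $W$ is a bounded linear combination of first derivatives of $S$. Expand $\varphi_1*W$ to first order at $0$, with integral remainder. In the remainder, express $D^2W$ through $DS$ and move the derivative onto $\varphi_1$. This gives \eqref{eq:k0}.

Since $\varphi$ is radial, $y\varphi(y)=\nabla\chi(y)$ for a smooth $\chi$ supported in $B_1$. With $\chi_r=r^{-d}\chi(\cdot/r)$ and $\nabla^2$ the Laplacian, $\partial_r\varphi_r=-r\nabla^2\chi_r$. So the left side of \eqref{eq:k1} equals $\int_{r_1}^{r_2}r\chi_r*\nabla^2W(u)\,dr$. Again express $\nabla^2W$ through $DS$ and move the derivative. The resulting kernel is a bounded combination of the entries of $r\nabla\chi_r(u-\cdot)$.
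\end{proof}

Let $\cT$ be the set of multiples of $\lceil T/m^d\rceil$ in $[T/2,T-1]$. Then $n=|\cT|\asymp\min\{T,m^d\}$, and consecutive elements are $\asymp T/n$ apart. Put $\nu_r=r^{2-d}$ for $d\ge3$ and $\nu_r=1+\log(1/r)$ for $d=2$.

\begin{lemma}\label{lem:avg}
Let $r\le1$ and let $p\ge2$ be even. For $t\in\cT$, let $\Xi_t$ be a function of $(Z_t,Z_{t+1})$ that vanishes unless $Z_t$ lies in a given ball of radius $2r$. Suppose that
\[
|\E[\Xi_t\mid Z_t=z]|\le\mu r^{-d},\qquad \E[|\Xi_t|^p\mid Z_t=z]^{1/p}\le\sigma r^{-d}.
\]
If $p>2$, suppose also that $Nnr^d\gtrsim1$ and $\nu_r\lesssim N$. Then, for $N$ independent trajectories,
\[
\Big\|\frac1{Nn}\sum_{i=1}^N\sum_{t\in\cT}(\Xi_{i,t}-\E\Xi_t)\Big\|_p\lesssim\frac{\sigma}{\sqrt{Nnr^d}}+\mu\sqrt{\frac{\nu_r}{N}}.
\]
For $p=2$, the functions may depend on independent auxiliary data, with centring conditional on those data. It then suffices that the two hypotheses hold, for each $z$, in $L^2$ over the auxiliary data.
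\end{lemma}

\begin{proof}
We may assume $\mu\le\sigma$. Let $Q$ count the visits of one trajectory to the ball at times in $\cT$. Then $\E Q\lesssim nr^d$. Given the state at one visit, the expected number of visits from then on is at most a constant times
\[
1+\sum_{j=1}^n\min\{1,r^d(n/j)^{d/2}\}\lesssim1+nr^d\nu_r .
\]
Order the visit times and use the Markov property. With $\bar\nu=(nr^d)^{-1}+\nu_r$, this gives $\E(Q/(nr^d))^j\lesssim\bar\nu^{j-1}$ for $1\le j\le p$.

Split $\Xi_t$ into $\E[\Xi_t\mid Z_t]$ and a martingale difference. The time average of the first part is at most $\mu Q/(nr^d)$. By Rosenthal's inequality, its centred average over trajectories has norm $O(\mu\sqrt{\bar\nu/N})$. Likewise $\|\sum_iQ_i\|_{p/2}\lesssim Nnr^d$.

For the second part use the martingale Rosenthal inequality \citep{burkholder}. It bounds the $L^p$ norm of a martingale by a constant times the $L^p$ norm of the square root of its predictable variation, plus the $p$th root of the summed $p$th moments of its differences. We get
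\[
\frac{\sigma}{Nnr^d}\Big(\Big\|\sum_iQ_i\Big\|_{p/2}^{1/2}+(Nnr^d)^{1/p}\Big)\lesssim\frac{\sigma}{\sqrt{Nnr^d}}.
\]
For $p=2$ both bounds are second-moment calculations. The last claim follows by averaging each product of two terms over the auxiliary data first, using Cauchy--Schwarz.
\end{proof}

\subsection{One refinement step}

Put $\theta=\min\{1/2,(s-2)/4\}$, $\eta=\theta/(2sd(s+1))$ and $c=\min\{\eta/3,(1-2/s)/(10d)\}$. For $d=1$ let $b_0=m^{-1/(2s)}$. For $d\ge2$ let
\[
b_0=\max\big\{m^{-\frac1{2s}},\ (mT^2)^{-\frac1{2s+d}},\ (mT)^{-\frac1{2s+d-2}}\big\}.
\]
For $d\le2$ let $b_*=b=b_0$. For $d\ge3$ let
\[
b_*=\max\{b_0,m^{-1/(d-2)}\},\qquad b=\max\{b_0,m^{-(1-\eta)/(d-2)}\}.
\]
Then $b_*^{2s}\asymp\rho(m,T)$ and $m^{-1/2}\le b_*^s\le b^s\le m^{-1/(2d)}$. We first work at the slightly larger bandwidth $b$.

For $d\ge2$ and every $b'\in[b_0,1]$,
\begin{equation}\label{eq:noise}
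\frac{\sqrt\Delta+b'}{\sqrt{mnb'^d}}+\int_{b'}^1\frac{dr}{\sqrt{mnr^d}}\lesssim b'^s .
\end{equation}
If $n\asymp m^d$, this holds because $nb'^d\gtrsim1$. If $n\asymp T$, it follows from the definition of $b_0$. For the logarithmic integral when $d=2$, use $(mT)^{-1}=m^{-1/2}(mT^2)^{-1/2}\le b'^{2s+1}$. We also have
\begin{equation}\label{eq:design}
\nu_b/m\lesssim m^{-\eta},\qquad \int_b^1\sqrt{\nu_r/m}\,dr\lesssim b\,m^{-\eta/2}\log m .
\end{equation}
For the second bound, note that $r\sqrt{\nu_r}$ is monotone on $(0,1]$ and that $m^{-1/2}\le b\,m^{-1/4}$.

Now consider an $(\alpha,\bar R)$-accurate chart with
\begin{equation}\label{eq:range}
b^s\log m\le\alpha\le m^{-1/(10d)}.
\end{equation}
Write $f=F\circ\Psi=\id+v$, $U_t=F(X_t)=f(Z_t)$ and $\delta=\alpha^{1-1/s}$. Then
\[
\alpha\le\delta,\qquad b\delta\le\alpha,\qquad\delta^2\le m^{-c}\alpha .
\]
Taylor expansion on balls of radius $\alpha^{1/s}$, with equivalence of norms on polynomials, gives $|Dv|\lesssim\delta$ on $B_{\bar R-1}$. So $f$ is injective there, and its inverse $g$ is defined on $B_{\bar R-2}$. The \emph{distortion} $V=\id-g=v\circ g$ has bounded $C^s$ norm, with $|V|\le\alpha$ and $|DV|\lesssim\delta$.

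\begin{lemma}\label{lem:step}
There is a constant $C_0$ with the following property. Suppose that $\bar R\ge C_0R$ and, if $d\ge2$, that $\bar R\ge C_0\sqrt{\Delta\log m}$. From some preliminary batches and one main batch we can compute $\hat V$ on $B_R$ as follows. With probability $1-O(1/m)$ over the preliminary batches, there is an affine map $\ell$ with coefficients $O(\alpha)$ such that, over the main batch, for every fixed even $p$,
\[
\sup_{u\in B_R}\|\hat V(u)-V(u)+\ell(u)\|_p\lesssim_R b^s+m^{-c}\alpha .
\]
\end{lemma}

\begin{proof}
Choose a known constant $C$ such that $\{|x|\le CR\}$ contains $\Psi(B_{R+3})$. For large $C_0$, its preimage under $\Psi$ lies in $B_{\bar R-1}$. Whenever we localize $U_t$ to a subset of $B_{R+2}$, we also require $|X_t|\le CR$. Then $U_t=u$ means $Z_t=g(u)$. For $t\ge T/2$, the density of $U_t$ on $B_{R+2}$ is
\[
q_t=(p_t\circ g)\det Dg=p_t+O(\delta).
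\]

We use a standard fact about kernel density estimates in a fixed dimension $D$. Suppose a density is within $O(\delta)$ of a function with bounded derivatives of all orders. Take a smooth compactly supported kernel of order at least $sD$, with bandwidth $m^{-1/(2sD)}$. The bias is $O(\delta+m^{-1/2})$. By Bernstein's inequality on a grid, the uniform stochastic error is $O(m^{-1/2+1/(4s)}\sqrt{\log m})$ with probability $1-m^{-d-1}$. Both are $O(\delta)$, because $\delta\ge m^{-1/2+1/(2s)}$.

\medskip\noindent\textbf{Case (i): $d\ge2$.}
Each preliminary estimate below fails with probability $O(m^{-d-1})$, so a union bound over $t\in\cT$ applies. Density estimation gives $\hat p_t$ with
\begin{equation}\label{eq:dens}
1/\hat p_t\lesssim_R1,\qquad |q_t/\hat p_t-1|\lesssim_R\delta\qquad\text{on }B_{R+1}.
\end{equation}

\emph{Dynamics.} Let $\omega=\min\{\alpha,\delta\sqrt\Delta\}$. Given $Z_t=z\in B_{R+3}$, the state $Z_{t+1}$ leaves $B_{\bar R-1}$ with probability $O(m^{-4})$ if $C_0$ is large. Since $v$ is globally Lipschitz,
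\begin{equation}\label{eq:tail}
\E[|v(Z_{t+1})-v(z)|\mid Z_t=z]\lesssim_R\omega,\qquad \E[|Dv(Z_{t+1})|^2\mid Z_t=z]\lesssim\delta^2 .
\end{equation}
Regress $U_{t+1}$ on $(1,U_t)$ among trajectories with $U_t\in B_1$, and call the fitted affine map $\hat\lambda_t$. Its error is driven by
\[
U_{t+1}-\lambda_t(U_t)=D\lambda_t\,\zeta_t+v(Z_{t+1})-D\lambda_t\,v(Z_t).
\]
By \eqref{eq:tail}, this has conditional mean $O(\omega)$. Its centred part is a Lipschitz function of $\zeta_t$, hence sub-Gaussian with scale $O(\sqrt\Delta)$. The Gram matrix is bounded below because $q_t\gtrsim1$ on $B_1$. So the coefficients of $\hat\lambda_t-\lambda_t$ are $O(\omega+\sqrt{\Delta\log m/m})=O(\omega)$.

\emph{Residuals.} Put $\xi_t=\hat\lambda_t^{-1}(U_{t+1})-U_t$ and
\begin{equation}\label{eq:vt}
v_t=\hat\lambda_t^{-1}\circ f\circ\lambda_t-\id=(D\hat\lambda_t)^{-1}(\lambda_t-\hat\lambda_t+v\circ\lambda_t).
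\end{equation}
Then, exactly, $\xi_t=\zeta_t+v_t(Z_t+\zeta_t)-v(Z_t)$. Let $w_t(z)=\E\,v_t(z+\zeta_t)$ and $W_t=w_t\circ g$. By \eqref{eq:tail} and \eqref{eq:vt}, on $B_{R+2}$,
\begin{equation}\label{eq:mean}
\E[\xi_t\mid U_t=u]=W_t(u)-V(u)=O_R(\omega),\qquad |DW_t|\lesssim\delta .
\end{equation}
As $v_t$ is Lipschitz, $\xi_t/\sqrt\Delta$ has conditional sub-Gaussian norm $O_R(1)$.

Gaussian integration by parts gives $\E[v_t(z+\zeta_t)\zeta_t^\top]=\Delta Dw_t(z)\Gamma_t$. The Gaussian Poincar\'e inequality and \eqref{eq:tail} give $\operatorname{Cov}v_t(z+\zeta_t)=O(\Delta\delta^2)$. The squared conditional mean is $O_R(\Delta\delta^2)$, and $DW_t=(Dw_t)\circ g+O(\delta^2)$. Therefore
\begin{equation}\label{eq:cov}
\Delta^{-1}\E[\xi_t\xi_t^\top\mid U_t=u]=\Gamma_t+DW_t(u)\Gamma_t+\Gamma_tDW_t(u)^\top+O_R(\delta^2).
\end{equation}

On another batch, let $\hat\Gamma_t$ be the average of $\xi_t\xi_t^\top/\Delta$ over trajectories with $U_t\in B_1$. The divergence theorem and $|W_t|\lesssim\alpha$ on $B_1$ give
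\[
\int_{B_1}DW_t\,q_t=\int_{B_1}DW_t\,p_t+O(\delta^2)=O(\alpha).
\]
The sampling error is $O(\sqrt{\log m/m})$. Hence $\|\hat\Gamma_t-\Gamma_t\|\lesssim\alpha$. Put $S_t=\xi_t\xi_t^\top/\Delta-\hat\Gamma_t$ and $\cS_t(M)=M\hat\Gamma_t+\hat\Gamma_tM^\top$. By \eqref{eq:cov},
\begin{equation}\label{eq:S}
\E[S_t\mid U_t=u]=(\Gamma_t-\hat\Gamma_t)+\cS_t(DW_t(u))+O_R(\delta^2)=O_R(\delta).
\end{equation}

\emph{The estimator.} Take the kernels of Lemma~\ref{lem:korn} for $\Gamma=\hat\Gamma_t$, and set
\[
K_t(u,\cdot)=\int_0^1K^0_{u,\tau}\,d\tau+\int_b^1K^1_{u,r}\,dr .
\]
This kernel has integral zero and $L^1$ norm $O_R(1)$. On the main batch define
\begin{equation}\label{eq:est}
\hat V(u)=\frac1{Nn}\sum_{i=1}^N\sum_{t\in\cT}\frac{K_t(u,U_{i,t})S_{i,t}-\varphi_b(u-U_{i,t})\,\xi_{i,t}}{\hat p_t(U_{i,t})},
\end{equation}
and let $\ell=n^{-1}\sum_t\ell_{W_t}$.

\emph{Bias.} Both conditional means in \eqref{eq:est} are $O_R(\delta)$. By \eqref{eq:dens}, replacing $q_t/\hat p_t$ by $1$ therefore costs $O_R(\delta^2)$. The kernel $K_t$ annihilates the constant in \eqref{eq:S}. Lemma~\ref{lem:korn} and \eqref{eq:mean} give
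\begin{align*}
\E\hat V&=\frac1n\sum_t\big(\varphi_b*W_t-\ell_{W_t}-\varphi_b*(W_t-V)\big)+O_R(\delta^2)\\
&=\varphi_b*V-\ell+O_R(\delta^2)=V-\ell+O_R(b^s+\delta^2).
\end{align*}

\emph{Fluctuation.} Apply Lemma~\ref{lem:avg} to the term with $\xi_t$, using $r=b$, $\sigma=O_R(\sqrt\Delta)$ and $\mu=O_R(\alpha)$. Apply it to each scale of $K_t$ with $\sigma=O_R(1)$ and $\mu=O_R(\delta)$, and integrate over scales. The side conditions follow from \eqref{eq:noise} and \eqref{eq:design}. The same two displays bound the total by
\[
O_R\big(b^s+(\alpha+b\delta\log m)m^{-\eta/2}\big)=O_R(b^s+m^{-c}\alpha).
\]

\medskip\noindent\textbf{Case (ii): $d=1$.}
The density $q_0$ of $(Z_{\lceil T/2\rceil},Z_T)$ has the form
\[
q_0(z,z')=\exp\big(\psi(z)+Hzz'+Q(z')\big),
\]
where $|H|\asymp1$ and $Q$ is a quadratic with bounded coefficients. On $B_{R+2}^2$, the corresponding pair $(U,U')$ has density
\[
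q(u,u')=q_0(g(u),g(u'))\,Dg(u)\,Dg(u')=q_0(u,u')+O(\delta).
\]
Choose $\hat q$ of the same form as $q_0$, closest in supremum norm on $B_R^2$ to a kernel estimate of $q$. Then $|\log\hat q-\log q_0|\lesssim_R\delta$. So $\hat H-H$ and the coefficients of $D\hat Q-DQ$ are $O_R(\delta)$.

Let $\Pi_j$ be the orthogonal projection in $L^2(B_R)$ onto polynomials of degree at most $j$. Put $\ell=\Pi_1V$, $V^\circ=V-\ell$ and $\Lambda=q/\hat q-1$. Expanding $\log q-\log\hat q$ gives
\[
\Lambda(u,u')=a_0(u)+a_1(u)u'+Q_2(u')-\big(\hat Hu+D\hat Q(u')\big)V^\circ(u')-DV^\circ(u')+O_R(\delta^2)
\]
for some functions $a_0,a_1$ and a quadratic $Q_2$. The terms involving $\ell$ have been absorbed into these three.

Let $\Lambda_0(u')$ be the average of $\Lambda$ over $u\in B_R$, and let $\Lambda_1(u')=\int u\Lambda\,du/\int u^2du$. Multiplying the expansion by $u$ and integrating gives the first identity below. Averaging it over $u$ and then integrating in $u'$ gives the second. Both hold up to uniform errors $O_R(\delta^2)$:
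\[
V^\circ=-\hat H^{-1}(1-\Pi_1)\Lambda_1,\qquad
V^\circ=\Pi_3V^\circ-(1-\Pi_3)\int_0^{\,\cdot}\big(\Lambda_0+V^\circ D\hat Q\big).
\]
Substitute the first into the right side of the second. Every occurrence of $\Lambda$ is now integrated in both variables. Hence $V^\circ(y)=\iint K_y\Lambda+O_R(\delta^2)$ for a known kernel $K_y$ on $B_R^2$ with $|K_y|\lesssim_R1$.

Let $\hat V(y)$ be the main-batch average of $K_y(U,U')/\hat q(U,U')$, minus $\iint K_y$. Its mean is $\iint K_y\Lambda$, and its summands are $O_R(1)$. So its error in $L^p$ is $O_R(m^{-1/2}+\delta^2)$, as required.
\end{proof}

\subsection{Iteration}

We turn the output of Lemma~\ref{lem:step} into a better chart. After a cutoff, $V-\ell$ extends from $B_R$ to a map with $[\cdot]_s\le C_1$, for a known constant $C_1$ that does not depend on $R$. Among maps with $[\tilde V]_s\le C_1$, choose one that minimizes the maximum of $|\tilde V-\hat V|$ on a $(1/m)$-net of $B_R$. Take $p>4(d+2)/c$. Markov's inequality and a union bound show that, with probability $1-O(1/m)$,
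\[
\sup_{B_R}|\tilde V-V+\ell|\lesssim_R m^{c/4}(b^s+m^{-c}\alpha).
\]
For $u=f(z)\in B_R$ with $z\in B_{\bar R-1}$,
\begin{equation}\label{eq:update}
u-\tilde V(u)=(\id+\ell)(z)-(\tilde V-V+\ell)(u)+O(\alpha^2).
\end{equation}
Thus $(\id-\tilde V)\circ F$ and $(\id+\ell)\circ G$ form an $(\alpha_+,R/2)$-accurate chart, where
\[
\alpha_+=\max\{m^{c/2}b^s,\ m^{-c/2}\alpha\}.
\]
This value again satisfies \eqref{eq:range}.

Start from Lemma~\ref{lem:pilot} and repeat $\lceil1/c\rceil$ times, each time with $R=\bar R/C_0$. The number of rounds is constant, so the bounds on the charts and the constants $C_0,C_1$ stay bounded, independently of $\gamma$. Each radius is a fixed multiple of $\sqrt{\gamma\log m}$. The condition $\bar R\ge C_0\sqrt{\Delta\log m}$ therefore holds throughout once $T$ exceeds a constant $T_0$. For $d=1$ this condition is not needed. Since $b^s\ge m^{-1/2}$, the final chart has $\alpha=m^{c/2}b^s$.

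Now fix a constant $R$ with $|Z_1|\le R-3$ in this chart. It suffices to construct $\hat V$ with
\begin{equation}\label{eq:goal}
\sup_{u\in B_{R-2}}\|\hat V(u)-V(u)+\ell(u)\|_2+\alpha^2\lesssim b_*^s .
\end{equation}
Indeed, set $\hat\Phi=(\id-\hat V)\circ F$ where $|F|\le R-2$, and $\hat\Phi=0$ elsewhere. Then \eqref{eq:update}, with $\hat V$ in place of $\tilde V$, proves Proposition~\ref{prop}. Here $\Omega$ is the event that all earlier rounds and all preliminary estimates succeed. The bound is pointwise, so the law of $Z_1$ plays no role.

If $b=b_0$, one more application of Lemma~\ref{lem:step}, with $p=2$, gives \eqref{eq:goal}.

\subsection{The last round when the paths barely cover the space}
\label{app:cover}

In the remaining case, $b=m^{-(1-\eta)/(d-2)}>b_0$. Comparing $b$ with the first term of $b_0$ gives $d>4$. Comparing it with the third gives $\Delta\le mb^{2s+d-2}=m^\eta b^{2s}$. Also $b\le m^\eta b_*$ and $m\le b_*^{-2sd}$. Hence
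\[
\max\{\alpha,\sqrt\Delta\}\le m^{(s+1)\eta}b_*^s\le b_*^{s-\theta}.
\]
With $r_*=\sqrt{b_*}$, the choice of $\theta$ gives
\begin{equation}\label{eq:small}
\delta^2\log m+\delta\sqrt\Delta\lesssim b_*^s,\qquad (\alpha+\sqrt\Delta)/r_*\lesssim b_*^{s-1}.
\end{equation}
Compute the preliminary estimates of Lemma~\ref{lem:step} for the final chart and the constant $R$, and condition on them. By \eqref{eq:mean}, $|W_t-V|\lesssim b_*^s$. Differentiating \eqref{eq:vt} and using that $Dv$ is Lipschitz gives $|DW_t-DV|\lesssim\sqrt\Delta$.

Let $J$ be a matrix field computed from other data. Suppose that $\sup_u\|J(u)-DV(u)\|_2\le x$ on its domain, where $b_*^{s-1}\le x\le1$. Let $K_t$, $t\in\cT$, be kernels of scale $r$ with a common supporting ball in that domain. We estimate $n^{-1}\sum_t\int K_t\cS_t(DW_t)$ from $N$ fresh trajectories by
\begin{equation}\label{eq:aug}
\frac1n\sum_t\int K_t\cS_t(J)+\frac1{Nn}\sum_{i,t}\frac{K_t(U_{i,t})\big(S_{i,t}-\cS_t(J(U_{i,t}))\big)}{\hat p_t(U_{i,t})}.
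\end{equation}
By \eqref{eq:S} and \eqref{eq:small}, the conditional mean of $S_t-\cS_t(J(U_t))$ at each point has $L^2$ norm $O(x)$. By \eqref{eq:dens}, the conditional bias of \eqref{eq:aug} has $L^2$ norm $O(\delta^2+\delta x)$. The last part of Lemma~\ref{lem:avg} then bounds the total $L^2$ error by a constant times
\begin{equation}\label{eq:augerr}
\delta^2+(Nnr^d)^{-1/2}+x\big(\delta+\sqrt{r^{2-d}/N}\big).
\end{equation}

We first use this to estimate $DV$. For a large constant $M$, put $r_j=M2^jb_*$. Let $j_0$ be the least $j\ge0$ with $r_j^{s-1}\ge\delta$. Then $j_0\lesssim\log m$ and $r_{j_0}\le\max\{Mb_*,2\alpha^{1/s}\}\le r_*$. Split a batch into parts of sizes $N_j\asymp m2^{-j}$, $j<j_0$.

Start with $J_{j_0}=0$ on $B_R$. For $j=j_0-1,\dots,0$, differentiate \eqref{eq:k1} in $u$, with limits $r_j$ and $r_*$. Estimate the integrand at each scale by \eqref{eq:aug}, using $J=J_{j+1}$ and part $j$ of the batch. Call the result $J_j(u)$. Its target is
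\[
\frac1n\sum_tD\big((\varphi_{r_j}-\varphi_{r_*})*W_t\big)(u)=DV(u)+O\big(r_j^{s-1}+\sqrt\Delta+\alpha/r_*\big)=DV(u)+O(r_j^{s-1}).
\]
Each step shrinks the domain by $r_*$, so all $J_j$ are defined on $B_{R-1}$.

The kernels here are $1/r$ times kernels of scale $r$, so we integrate \eqref{eq:augerr} against $dr/r$ over $[r_j,r_*]$. By \eqref{eq:noise}, $(N_jnr_j^d)^{-1/2}\lesssim b_*^{s-1}$. Since $b_*^{2-d}\le m$ and $d>4$, also $r_j^{2-d}/N_j\lesssim M^{-2}$. Hence, if $J_{j+1}$ has error at most $x$, then $J_j$ has error at most
\[
Cr_j^{s-1}+C(\delta\log m+M^{-1})\,x,
\]
with $C$ independent of $M$ and $j$. Enlarge $C\ge1$ so that $|DV|\le C\delta$, which bounds the error of $J_{j_0}$ by $Cr_{j_0}^{s-1}$. Choose $M$ so that $C(\delta\log m+M^{-1})\le2^{-s}$ for large $m$. Downward induction shows that $J_j$ has error at most $2Cr_j^{s-1}$. In particular, $J_0$ has error $O(b_*^{s-1})$.

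Finally, on a new batch, apply \eqref{eq:aug} with $J=J_0$ to the kernels in \eqref{eq:k0} and to those in \eqref{eq:k1} with limits $b_*$ and $1$. Let $\hat V$ be the sum. Its target is
\[
\frac1n\sum_t\varphi_{b_*}*W_t-\ell=V-\ell+O(b_*^s).
\]
By \eqref{eq:augerr}, \eqref{eq:noise} and \eqref{eq:small}, its error is at most a constant times
\[
b_*^s+b_*^{s-1}\Big(\delta+m^{-1/2}+\int_{b_*}^1\sqrt{r^{2-d}/m}\,dr\Big)\lesssim b_*^s .
\]
Here $b_*^{s-1}\delta\le\delta^2$, and the integral is $O(b_*)$ because $d>4$. Since $\alpha^2\le\delta^2\lesssim b_*^s$, this proves \eqref{eq:goal}. \qed

\section{Proof of the lower bounds in Theorem~\ref{thm}}
\label{app:lower}

Take $A_t=I$, $\Sigma_t=\Delta I$, $\sigma_Y=1$ and, unless stated otherwise, $\beta=e_1$. For a diffeomorphism $f$ of $\R^d$ that preserves $B_1$, put $\Psi=(f^{-1},0)$, and let $\Phi$ apply $f$ to the first $d$ coordinates. We identify observations with these coordinates. Choose $Z_1$ so that $X_1$ is uniform on $B_1$. Then $h=e_1^\top f$. Below, $a>0$ is a small constant and $b\in(0,1]$ is a free parameter.

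\paragraph{The term $1/m$.}
Let $f=\id$ and compare $\beta=e_1$ with $\beta=(1+a/\sqrt m)e_1$. The full data have Kullback--Leibler divergence $O(a^2)$. The two regression functions have squared distance $\asymp a^2/m$. Le Cam's two-point bound gives $\EP\gtrsim1/m$.

\paragraph{A family of perturbations.}
Place $\asymp b^{-d}$ disjoint balls of radius $b$ in $B_1$, with centres $z_j$. Fix a nonzero smooth radial function $\vartheta$ supported inside the unit ball, and write $y=z-z_j$. For $d=1$, let $f_j(z)=z+ab^s\vartheta(y/b)$. For $d\ge2$, let $f_j$ rotate $y$ in its first two coordinates by the angle
\[
\phi(y)=ab^{s-1}\vartheta(y/b).
\]
This map acts isometrically on each sphere about $z_j$, so it preserves volume. Its inverse uses the opposite angle.

In both cases $v_j=f_j-\id$ is supported in ball $j$ and satisfies
\[
|D^iv_j|\lesssim ab^{s-i}\quad(0\le i\le\lceil s\rceil),\qquad \int(e_1^\top v_j)^2\asymp a^2b^{2s+d}.
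\]
For a binary vector $\iota$, let $f_\iota=\id+\sum_j\iota_jv_j$. Both $[f_\iota-\id]_s$ and $[f_\iota^{-1}-\id]_s$ are $O(a)$. So Assumption~\ref{as} holds for small $a$.

The loss is at least the sum of the losses on the balls. Assouad's lemma \citep[Section 2.7]{tsybakov} therefore gives minimax risk $\gtrsim a^2b^{2s}$, provided that changing one bit changes the law of the data by at most $1/2$ in total variation. By Pinsker's inequality, divergence at most $1/2$ suffices.

\paragraph{Classical learners.}
The law of $X_1$ is fixed, and $Y$ given $X_1$ is Gaussian with mean $e_1^\top f_\iota(X_1)$ and variance $2-\Delta$. One bit thus costs divergence $O(ma^2b^{2s+d})$. Take $b=m^{-1/(2s+d)}$.

\paragraph{The two terms that depend on $T$.}
Let $d\ge2$, so that $Z_1$ is uniform for every $\iota$. Compare $\iota$, where $\iota_j=0$, with the vector in which this bit is flipped. Apply the bijection $f_\iota$ to all observations. Under the first law, the path is then a Gaussian random walk $(Z_t)$. Under the second, its image under $f_j$ is such a walk.

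Write $v=v_j$. Since $\det Df_j=1$, the divergence for one trajectory is
\begin{align*}
&\sum_{t<T}\frac{\E|\epsilon_t+v(Z_{t+1})-v(Z_t)|^2-\E|\epsilon_t|^2}{2\Delta}+\frac12\E(e_1^\top v(Z_T))^2\\
&\qquad=\sum_{t<T}\Big(\E\dv v(Z_{t+1})+\frac{\E|v(Z_{t+1})-v(Z_t)|^2}{2\Delta}\Big)+O(a^2b^{2s+d}).
\end{align*}
We used Gaussian integration by parts and the bound $p_t\le1/\mathrm{vol}(B_1)$. The same bound gives
\[
\Delta^{-1}\E|v(Z_{t+1})-v(Z_t)|^2\lesssim\min\Big\{T\!\int|v|^2,\ \int|Dv|^2\Big\}\lesssim a^2b^{2s+d}\min\{T,b^{-2}\}.
\]

For the remaining term, write
\[
v=\sin\phi\cdot(-y_2,y_1,0,\dots,0)+(\cos\phi-1)\cdot(y_1,y_2,0,\dots,0).
\]
The first field is divergence-free because $\phi$ is radial. So $\dv v$ is even in $y$, has integral zero, and is $O(a^2b^{2s-2})$. In $\int p_{t+1}\dv v$ we may therefore subtract from $p_{t+1}$ its first-order Taylor polynomial at $z_j$. As $p_{t+1}$ is a bounded density convolved with $\mathcal N(0,\Delta I)$, we have $|D^2p_{t+1}|\lesssim T$. Hence
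\[
|\E\dv v(Z_{t+1})|\lesssim a^2b^{2s-2+d}\min\{1,b^2T\}=a^2b^{2s+d}\min\{T,b^{-2}\}.
\]
The divergence for $m$ trajectories is thus $O(a^2mTb^{2s+d}\min\{T,b^{-2}\})$. This is $O(a^2)$ for $b=(mT^2)^{-1/(2s+d)}$ and for $b=(mT)^{-1/(2s+d-2)}$. These choices give the second and third terms of \eqref{eq:rate}.

\paragraph{The last term.}
Let $d\ge3$. Couple the two laws by using the same latent paths and outcomes. The data agree unless some path visits ball $j$. Each path is a sampled Brownian motion. Started at $z$, a Brownian motion ever hits this ball with probability $\min\{1,(b/|z-z_j|)^{d-2}\}$. Averaging over uniform $z\in B_1$ gives $O(b^{d-2})$. So the total variation is $O(mb^{d-2})$, and we take $b=am^{-1/(d-2)}$.

The maximum of the privileged lower bounds is at least a constant times $\rho(m,T)$. This completes the proof of Theorem~\ref{thm}. \qed

\end{document}
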